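\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ox}{\overline{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tP}{\tilde{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof that the generalized Lloyd algorithm\\ is energy decreasing for concave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Bourne and Roper: for optimal location problems with a concave cost $f$ of the cell masses, each step of the generalized Lloyd algorithm either lowers the energy strictly, or preserves it and lands on a fixed point. The proof is one identity, checked by cancellation, which writes the change in energy as a sum of three non-positive terms. It needs no auxiliary functional and applies to any integrable density on a bounded convex domain. For bounded densities the same identity shows that fixed points are critical points, without differentiating the cells. This gives a self-contained proof of Bourne and Roper's convergence theorem, under their compactness and finiteness hypotheses. We also show that the compactness hypothesis is automatic if $f'(0^+)=\infty$, and give an example with $f'(0^+)<\infty$ in which it fails.
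\end{abstract}

\section{Introduction}
\label{sec:intro}
In this paper we simplify the analysis of an algorithm that Bourne and Roper \cite{BR} developed for problems in optimal location, quantization and pattern formation. Their main theorem says that the algorithm is energy decreasing, and they use it to prove a convergence theorem. We recall the energy in \S\ref{sec:energy} and the algorithm in \S\ref{sec:algo}, and compare our proof with earlier ones in \S\ref{sec:earlier} and \S\ref{sec:scope}.

\subsection{Power diagrams and the energy}
\label{sec:energy}
The data are a bounded convex set $\Omega\subset\R^d$, a density $\rho:\Omega\to[0,\infty)$ and a cost $f:[0,\infty)\to\R$. Our standing assumptions are
\begin{equation}
\label{eq:assump}
0<\int_\Omega\rho\,dx<\infty,\qquad f\text{ is concave, and differentiable on }(0,\infty),\qquad f(0)\ge0 .
\end{equation}
In \cite{BR} the density is also continuous and $f$ is twice differentiable. We write $d\mu=\rho\,dx$, regarded as a measure on $\R^d$ that vanishes outside $\Omega$. The words \emph{mass}, \emph{null} and \emph{almost everywhere} refer to $\mu$.

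Let $\cD^N$ be the set of lists of generators $z=(x_i,w_i)_{i=1}^N\in(\R^d\times\R)^N$ whose points $x_i$ are distinct. The \emph{power functions}, \emph{power cells} and masses of $z$ are
\[
p_i(x)=|x-x_i|^2-w_i,\qquad P_i=\{x\in\Omega: p_i(x)\le p_j(x)\ \forall\, j\},\qquad m_i=\mu(P_i),
\]
and its energy is
\begin{equation}
\label{eq:E}
\boxed{E(z)=\sum_{i=1}^N\left\{f(m_i)+\int_{P_i}|x-x_i|^2\,d\mu\right\}.}
\end{equation}
For example, $x_i$ may be the site of a facility that serves the region $P_i$ and costs $f(m_i)$ to run.

\subsection{The generalized Lloyd algorithm}
\label{sec:algo}
Let $\cG^N=\{z\in\cD^N: m_i>0\ \forall\, i\}$. On this set the \emph{Lloyd map} is defined by
\begin{equation}
\label{eq:T}
T(z)=\big(\ox_i,\,-f'(m_i)\big)_{i=1}^N,\qquad\text{where}\quad \ox_i=\frac1{m_i}\int_{P_i}x\,d\mu .
\end{equation}
Starting from some $z^0\in\cG^{N_0}$, the algorithm of \cite{BR} repeats two steps:
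\begin{itemize}
\item[\textbf{(1)}] Replace $z$ by $T(z)$.
\item[\textbf{(2)}] Delete the generators whose cells are now empty.
\end{itemize}
Since \eqref{eq:T} divides by $m_i$, a cell of zero mass has to be counted as empty, and we read \cite{BR} in this way. The centroids $\ox_i$ lie in the convex set $\Omega$, so it does no harm that we allow $x_i\in\R^d$.

We prove that $E(T(z))\le E(z)$, with strict inequality unless $T(z)$ is a fixed point (Theorem~\ref{thm:main}). This is \cite[Thm.~3.1]{BR}, including its equality case, under the weaker assumptions \eqref{eq:assump}. We then recover the convergence theorem \cite[Thm.~3.3]{BR} (Theorem~\ref{thm:conv}).

\subsection{Earlier proofs}
\label{sec:earlier}
For $f=0$ the iteration is Lloyd's algorithm \cite{Lloyd}. For $f(m)=-\lambda m\log m$ it is the entropy-constrained quantization algorithm of Chou, Lookabaugh and Gray \cite{CLG}. The classical proofs of descent use alternating minimization: the cells, the points and, in \cite{CLG}, the code lengths are made independent variables of a larger functional, and each update is shown to be optimal for it.

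For general concave $f$, Bourne and Roper adapt an idea from \cite{DEJ}. They introduce a helper function $H$ of two lists of generators and a free vector of masses. They prove four properties of $H$ (two minimum principles, a maximum principle and an invariance) and chain them together. To identify fixed points as critical points they use a formula for $\nabla E$. This involves the derivatives of the masses, which they compute with the Reynolds Transport Theorem for generic diagrams. See \cite[Lemmas~2.1--2.3]{BR}. A variant of the algorithm with prescribed masses is analyzed in \cite[App.~A]{BKRS}.

Recently Pokojovy, Jobe and Lacoste-Julien \cite{PJL} treated the case of $f=0$ and finite data sets as a Frank--Wolfe method. That route passes to fractional partitions, proves that the relaxed energy is concave, and uses subdifferentials to handle empty cells.

\subsection{What is simplified, and what is borrowed}
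\label{sec:scope}
We do not enlarge or relax the energy, and we solve no optimization problem. We overlay two power diagrams and compute the difference of their energies exactly, by recording the mass that passes from each cell to each other cell (Lemma~\ref{lem:id}). Both assertions of the main theorem can be read off from the result. The two diagrams need not be successive iterates, so the identity also gives the first-order expansion of $E$ at a fixed point. For the two theorems considered here it therefore replaces $H$, the formula for $\nabla E$ and the derivatives of the masses, and no genericity is needed.

The signs of the three terms come from the definition of a power cell, the definition of a centroid and the tangent line inequality for $f$. These facts also underlie the proof in \cite{BR}, and none of them is new. Replacing a concave function by its tangent is the idea of the concave-convex procedure \cite{YR}. Up to sign, the term $A$ below is the analogue of the Frank--Wolfe gap in \cite{PJL}, and the term $B$ appears for $f=0$ in, e.g., the proof of \cite[Lemma~3.5]{PCP}. Our argument from descent to convergence is the standard one \cite{BR,DEJ,LY}, written out in full. It keeps the hypothesis that each energy level has finitely many critical points. For $f=0$ and globally subanalytic densities with compact convex support, convergence without that hypothesis is proved in \cite{PCP}.

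\subsection{Structure of the paper}
We derive the identity in \S\ref{sec:deriv} and apply it to the algorithm in \S\ref{sec:prop}. The main theorem depends only on \S\ref{sec:notation} and \S\ref{sec:id}. In \S\ref{sec:illus} we give an example where a cell vanishes in the limit. None of the proofs relies on a result from the references.

\section{Derivation of the energy identity}
\label{sec:deriv}

\subsection{Notation for power diagrams}
\label{sec:notation}
Quantities that belong to a second list of generators $\tz$ carry a tilde. We will use the fact that the mean of an affine function over a cell is its value at the centroid.

Let $z\in\cD^N$ and $i\ne j$. The function $p_i-p_j$ is affine and non-constant, so its zero set is a hyperplane, which is null. Hence
\begin{equation}
\label{eq:strict}
p_i<p_j\quad\text{almost everywhere on }P_i .
\end{equation}
In particular the cells partition $\Omega$ up to null sets. If $z\in\cG^N$, then averaging \eqref{eq:strict} shows that $p_i-p_j$ is negative at $\ox_i$ and, likewise, positive at $\ox_j$. So the centroids are distinct and $T(z)\in\cD^N$.

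\subsection{The identity}
\label{sec:id}

\begin{lemma}[Difference of two energies]
\label{lem:id}
Let $z\in\cG^N$, $\tz\in\cD^N$ and $q_i(x)=|x-\tx_i|^2+f'(m_i)$. Then $E(\tz)-E(z)=A+B+C$, where
\begin{align*}
A&=\sum_{i\ne j}\int_{P_i\cap\tP_j}(q_j-q_i)\,d\mu,\\
B&=\sum_i m_i\left(|\ox_i-\tx_i|^2-|\ox_i-x_i|^2\right),\\
C&=\sum_i\big(f(\tm_i)-f(m_i)-f'(m_i)(\tm_i-m_i)\big).
\end{align*}
\end{lemma}

\begin{proof}
The terms with $i=j$ are zero and may be included in $A$. Since both diagrams partition $\Omega$, this gives $A=\sum_i\big(\int_{\tP_i}q_i\,d\mu-\int_{P_i}q_i\,d\mu\big)$, that is,
\[
A=\sum_i\left\{\int_{\tP_i}|x-\tx_i|^2\,d\mu-\int_{P_i}|x-\tx_i|^2\,d\mu+f'(m_i)(\tm_i-m_i)\right\}.
\]
Since $|x-\tx_i|^2-|x-x_i|^2$ is affine in $x$,
\[
B=\sum_i\left\{\int_{P_i}|x-\tx_i|^2\,d\mu-\int_{P_i}|x-x_i|^2\,d\mu\right\}.
\]
Add these two expressions to $C$ and cancel.
\end{proof}

\subsection{Critical points of $E$}
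\label{sec:crit}
This subsection is needed only for the results on convergence. A \emph{slab} is the region between two parallel hyperplanes. As $\Omega$ is bounded, a slab of width $t$ meets it in a set of volume $O(t)$. The mass of the slab therefore tends to $0$ with $t$, and is $O(t)$ if $\rho$ is bounded, uniformly over all slabs.

\begin{lemma}[Nearby diagrams]
\label{lem:near}
Fix $z\in\cD^N$ and let $\delta=|\tz-z|\to0$. For $i\ne j$ we have $p_j-p_i=O(\delta)$ uniformly on $P_i\cap\tP_j$. The mass of this set tends to $0$, and is $O(\delta)$ if $\rho$ is bounded. Consequently the masses are continuous on $\cD^N$, the set $\cG^N$ is open, and $E$ and $T$ are continuous on $\cG^N$.
\end{lemma}

\begin{proof}
On $P_i\cap\tP_j$ we have $p_i\le p_j$ and $\tp_j\le\tp_i$, so
\[
0\le p_j-p_i\le(p_j-\tp_j)+(\tp_i-p_i)=O(\delta).
\]
Thus $P_i\cap\tP_j$ lies in a slab of width $O(\delta)$, which gives the bounds on its mass. These sets cover the symmetric difference of any cell of $z$ and the corresponding cell of $\tz$. So the masses and the integrals in \eqref{eq:E} and \eqref{eq:T} are continuous in $z$. Finally $f$ and $f'$ are continuous on $(0,\infty)$, because $f$ is concave and differentiable there.
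\end{proof}

\begin{proposition}[Fixed points are critical points]
\label{prop:crit}
Let $z\in\cG^N$ satisfy $T(z)=z$. If $E$ is differentiable at $z$, then $\nabla E(z)=0$. If $\rho$ is bounded, then $E$ is differentiable at $z$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:id} with $\delta=|\tz-z|\to0$. Since $w_i=-f'(m_i)$, we have $q_i=p_i+O(\delta)$ on $\Omega$. By Lemma~\ref{lem:near} the integrands in $A$ are $O(\delta)$ on sets whose mass tends to $0$, so $A=o(\delta)$. Since $x_i=\ox_i$, we have $B=O(\delta^2)$. Therefore
\[
E(\tz)-E(z)=C+o(\delta).
\]
Concavity gives $C\le0$. So if $\nabla E(z)$ exists, then $\nabla E(z)\cdot v\le0$ for every $v$, and hence $\nabla E(z)=0$. If $\rho$ is bounded, then $\tm_i-m_i=O(\delta)$ by Lemma~\ref{lem:near}, so $C=o(\delta)$ and $E$ is differentiable at $z$.
\end{proof}

\section{Properties of the algorithm}
\label{sec:prop}
We can now prove the main theorem of \cite{BR}.

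\begin{theorem}[The algorithm is energy decreasing]
\label{thm:main}
Assume \eqref{eq:assump}. Let $z\in\cG^N$ and $\tz=T(z)$. Then
\[
E(\tz)\le E(z).
\]
If equality holds, then $\tz\in\cG^N$ and $T(\tz)=\tz$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:id}. By \eqref{eq:T} the $q_i$ are the power functions of $\tz$, so $q_j\le q_i$ on $\tP_j$ and $A\le0$. Since $\tx_i=\ox_i$, we have $B\le0$. Since $f$ lies below its tangents, $C\le0$.

If equality holds, then $A=0$. The integrands in $A$ are negative almost everywhere, by \eqref{eq:strict} for $\tz$, so $P_i\cap\tP_j$ is null whenever $i\ne j$. The two diagrams then agree up to null sets and have the same masses and centroids. Hence $\tz\in\cG^N$ and $T(\tz)=T(z)=\tz$.
\end{proof}

\begin{remark}[Empty cells]
The proof allows some of the new masses $\tm_i$ to be zero. Deleting the corresponding generators in step (2) changes the other cells only by null sets, and so lowers the energy by $f(0)\ge0$ per generator. This is the only use of the sign of $f(0)$.
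\end{remark}

Let $z^k$ be the iterates of the algorithm. The number of generators is positive and never increases. Hence there are $K$ and $N$ such that $z^k\in\cG^N$ and $z^{k+1}=T(z^k)$ for all $k\ge K$. Adding a common constant to the weights changes neither the cells nor $E$, so critical points are counted up to such shifts.

\begin{theorem}[Convergence]
\label{thm:conv}
Assume \eqref{eq:assump}, and let $\rho$ be bounded or, more generally, let $E$ be differentiable at the fixed points of $T$. Suppose that
\begin{itemize}
\item[(a)] each level set of $E$ in $\cG^N$ contains finitely many critical points;
\item[(b)] the iterates $z^k$, $k>K$, lie in a compact subset of $\cG^N$.
\end{itemize}
Then $z^k$ converges to a fixed point of $T$, and this is a critical point of $E$.
\end{theorem}

\begin{proof}
Let $L$ be the set of accumulation points of $(z^k)$. By (b), $L$ is a non-empty compact subset of $\cG^N$ and $\operatorname{dist}(z^k,L)\to0$. As $E(z^k)$ is monotone and $E$ is continuous, $E$ is constant on $L$.

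Let $z\in L$, say $z^{k_l}\to z$. A subsequence of $z^{k_l-1}$ converges to some $y\in L$, and $T(y)=z$ by continuity. Since $E(z)=E(y)$, Theorem~\ref{thm:main} gives $T(z)=z$. By Proposition~\ref{prop:crit}, $z$ is a critical point. Two fixed points that differ by a shift of the weights have the same image under $T$ and so coincide. Thus $L$ is finite by (a).

The continuous map $T-\mathrm{id}$ vanishes on $L$, so $z^{k+1}-z^k\to0$. A sequence that approaches a finite set with steps tending to zero eventually stays near one point of that set, and so converges to it.
\end{proof}

\begin{remark}[The hypotheses]
Hypotheses (a) and (b) are those of \cite[Thm.~3.3]{BR}. The first sentence of Theorem~\ref{thm:conv} makes explicit the differentiability of $E$ that is used there. It holds, in particular, for every continuous density on a closed domain $\Omega$. Hypothesis (b) is supported in \cite[Rem.~3.4]{BR} by numerical evidence, and for $f=0$ and densities that are positive Lebesgue-almost everywhere in $\Omega$ it was established in \cite{EJR}. The next result proves it for the costs $\lambda m^{1/2}$, $\lambda m^{2/3}$ and $-\lambda m\log m$, $\lambda>0$, which are the ones used in the simulations of \cite{BR}. The idea that a very light cell cannot compete with a heavy one is familiar from the study of optimal entropy-constrained quantizers; compare \cite{GLCB}.
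\end{remark}

\begin{proposition}[Cells do not vanish in the limit if $f'(0^+)=\infty$]
\label{prop:compact}
Assume \eqref{eq:assump}. If $f'(m)\to\infty$ as $m\to0^+$, then hypothesis (b) holds for every initial condition $z^0\in\cG^{N_0}$.
\end{proposition}

\begin{proof}
Let superscripts indicate the iteration and let $M=\mu(\Omega)$. Given $k\ge K$ and $i$, choose $x\in P_i^{k+1}$ and an index $j$ with $m_j^k\ge M/N$. Then
\[
f'(m_i^k)\le p_i^{k+1}(x)\le p_j^{k+1}(x)\le(\operatorname{diam}\Omega)^2+f'(M/N).
\]
Hence there is $\varepsilon>0$ such that $\varepsilon\le m_i^k\le M$ for all $i$ and all $k\ge K$. By \eqref{eq:T} the iterates are bounded.

Choose $t>0$ so that every slab of width $t$ has mass at most $\varepsilon/2$. For $i\ne j$ the cells $P_i^k$ and $P_j^k$ lie on opposite sides of a hyperplane, and each has at least half of its mass at distance at least $t$ from it. Their centroids therefore satisfy $|x_i^{k+1}-x_j^{k+1}|\ge t$. So the closure of $\{z^k:k>K\}$ is a compact subset of $\cD^N$. By Lemma~\ref{lem:near} all masses are at least $\varepsilon$ on this closure, and so it lies in $\cG^N$.
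\end{proof}

\section{Illustration: a vanishing cell}
\label{sec:illus}
In this section we show that hypothesis (b) can fail when $f'(0^+)$ is finite, even for a constant density and a twice differentiable cost. Take $\Omega=[0,1]^2$, $\rho=1$ and
\[
f(m)=\frac{\sin\pi m}{8\pi}\quad(0\le m\le1),\qquad f(m)=\frac{1-m}{8}\quad(m>1).
\]
This function is concave and $C^2$, and $f(0)=0$. Suppose that there are two cells, $[0,s]\times[0,1]$ and $[s,1]\times[0,1]$. After one step their common edge is again vertical, and its position $\tilde s$ solves
\[
\left(\tilde s-\frac s2\right)^2+f'(s)=\left(\tilde s-\frac{1+s}2\right)^2+f'(1-s),
\qquad\text{so}\qquad
\tilde s=\frac s2+\frac{1-\cos\pi s}{4}.
\]
If $0<s\le1/5$, then $0<\tilde s\le s/2+\pi^2s^2/8\le 3s/4$. Start from the points $(0,1/2)$ and $(2/5,1/2)$ with zero weights, so that $s=1/5$. The first cell is never deleted, but its mass tends to zero geometrically. The iterates therefore leave every compact subset of $\cG^2$.

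\end{document}
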